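\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\begin{document}

\title{A short derivation of the moment-generating function for the
leaky integrate-and-fire neuron with threshold 2 and Poisson input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leaky integrate-and-fire neuron with threshold 2, driven by a Poisson stream
of identical impulses, is considered. The formula of Vidybida and Shchur for the
moment-generating function of its output interspike intervals is proved in a
short and self-contained way. Each input impulse after the first is timed from
the moment at which it could no longer trigger the neuron. In these variables
the condition of no firing splits into independent constraints, and the Laplace
transform of the survival probability becomes a geometric series. Its ratio is a
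single one-dimensional integral. The same calculation gives the exact set of
real arguments at which the moment-generating function is finite. The
expressions for the moments of all orders are recovered.
\end{abstract}

\section{Introduction}

Neurons communicate by spikes of nearly standard shape, so the output of a
neuron is described by the lengths of its interspike intervals (ISI). Under
random stimulation these lengths are random, and one would like to know their
distribution. The usual tool is the diffusion approximation, which presumes that
very many small input impulses precede each spike. If a few impulses can trigger
the neuron, their finite height has to be kept in the calculation.

The resulting first-passage problem has a long history
\cite{Stein1965,Tuckwell1975,Tsurui1976}. In particular, Tuckwell
\cite{Tuckwell1975} studied the moments of the firing time by means of
differential-difference equations. For the leaky integrate-and-fire (LIF) neuron
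with threshold 2 and Poisson input, Vidybida \cite{Vidybida2014,Vidybida2017}
expressed the ISI density as a sum of multiple integrals and found its mean.
Vidybida and Shchur \cite{VS2021} then obtained the moment-generating function
in closed form.

The derivation in \cite{VS2021} is the only one of that formula known to us.
It starts from the piecewise expression for the density found in
\cite{Vidybida2014,Vidybida2017}. The multiple integrals are rewritten through a
recursively defined family of functions, and a second recurrence is solved for
the Mellin transforms of these functions. Convergence of the resulting series is
taken from \cite[Theorem 3]{Vidybida2017}.

In the current paper the same formula is proved without any of these steps.
We never calculate the density. Instead, we take the Laplace transform of the
probability that the neuron has not yet fired. This removes the upper limits of
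integration over the arrival times. A shift of each arrival time then makes the
lower limits zero, and every multiple integral becomes a product. Convergence
follows from the fact that relaxation takes a positive time. Apart from
elementary calculus, the proof uses only the joint density of Poisson arrival
times and the interchange of non-negative sums and integrals. It occupies
Eqs.~(\ref{surv})--(\ref{main}).

Several ingredients are not new. Silent sequences, and the earliest moment at
which such a sequence can be continued, appear in
\cite[Definition 1 and Eq.~(24)]{Vidybida2014}. The integration variables of
\cite{VS2021} are rescaled exponentials of these moments. Kravchuk
\cite{Kravchuk2016} used downward crossings of the level lying one impulse below
the threshold, together with a different change of variables. Cutting a
trajectory at the downward crossings of a level is also a classical device of
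queueing and storage theory, see, e.g., \cite{Cohen1977}. What we add is the
representation (\ref{tn}) and the factorization (\ref{series}) that it produces.

\section{Preliminary results}

\subsection{Model description}\label{model}

We use the model and the notation of \cite{VS2021}. The state of the neuron is
its membrane potential $V\ge0$, with $V=0$ at rest. Between input impulses the
potential relaxes with time constant $\tau>0$:
\[
V(t+s)=V(t)e^{-s/\tau}.
\]
Every input impulse adds $h$ to $V$. If the result exceeds the firing threshold
$\mathbb V_0$, the neuron emits a spike and returns to rest. The impulses arrive
as a Poisson process of intensity $\lambda>0$. Threshold 2 means that
\begin{equation}\label{cond}
0<h<\mathbb V_0<2h .
\end{equation}
Put $\theta=\mathbb V_0-h$. An impulse triggers the neuron if and only if
$V>\theta$ just before it arrives, and (\ref{cond}) says that $0<\theta<h$.

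The following notations are used below:
\[
T_2=\tau\ln\frac{h}{\theta},\quad
T_3=\tau\ln\frac{\mathbb V_0}{\theta},\quad
a=e^{-T_2/\tau},\quad \beta=e^{-T_3/\tau},\quad r=\lambda\tau .
\]
Thus $T_2$ and $T_3$ are the times of relaxation to $\theta$ from $h$ and from
$\mathbb V_0$, respectively, and $0<\beta<1$. The Lerch transcendent is
\[
\Phi(\beta,m,v)=\sum_{j=0}^\infty\frac{\beta^j}{(j+v)^m},\qquad v>0 .
\]

\subsection{Distribution of ISI durations}

The ISI duration is distributed as the first firing time $T$ of a neuron that
starts from rest at time $0$. We do not assume in advance that $T$ is finite.

Following \cite{Vidybida2014}, call a sequence of arrival times
$0\le t_1<\dots<t_n$ \emph{silent} if none of its impulses triggers the neuron.
Let $S_n\subset\mathbb R^n$ be the set of such sequences. The probability that
the Poisson stream has exactly $n$ impulses in $[0;t]$, located at
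$t_1<\dots<t_n$ with precision $dt_1,\dots,dt_n$, is
$e^{-\lambda t}\lambda^n dt_1\dots dt_n$. The event $T>t$ means that the
impulses in $[0;t]$, if there are any, form a silent sequence. Hence the
survival probability is
\begin{equation}\label{surv}
\Pr(T>t)=e^{-\lambda t}\Bigl(1+\sum_{n=1}^\infty\lambda^n
\int_{S_n}\mathbf 1_{\{t_n\le t\}}\,dt_1\dots dt_n\Bigr).
\end{equation}

\section{A new representation of the silent sequences}\label{repr}

Just after the last impulse of a silent sequence $t_1,\dots,t_k$, the potential
is at least $h$, and so it exceeds $\theta$. Without further input it would
relax to $\theta$ at some moment $\sigma_k>t_k$, which depends only on
$t_1,\dots,t_k$. The next impulse keeps the sequence silent if and only if
$t_{k+1}\ge\sigma_k$. For this reason we put $\sigma_0=0$ and introduce the
variables
\begin{equation}\label{shift}
s_k=t_k-\sigma_{k-1},\qquad k=1,\dots,n .
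\end{equation}
Whatever the earlier impulses are, $s_k$ is a shift of $t_k$, and its admissible
values fill $[0;\infty[$. Therefore (\ref{shift}) maps $S_n$ one-to-one onto
$[0;\infty[^{\,n}$, and $dt_1\dots dt_n=ds_1\dots ds_n$.

It remains to express $t_n$ in the new variables. The first impulse raises the
potential from $0$ to $h$, so $t_1=s_1$ and $\sigma_1=s_1+T_2$. For $k\ge2$ the
potential equals $\theta$ at the moment $\sigma_{k-1}$, relaxes for the time
$s_k$, jumps to $\theta e^{-s_k/\tau}+h$, and relaxes to $\theta$ again. Thus
$\sigma_k-\sigma_{k-1}=L(s_k)$, where
\begin{equation}\label{L}
L(s)=s+\tau\ln\frac{\theta e^{-s/\tau}+h}{\theta}
=\tau\ln\Bigl(1+\frac h\theta\,e^{s/\tau}\Bigr)>s .
\end{equation}
Since $t_n=\sigma_{n-1}+s_n$, we obtain
\begin{equation}\label{tn}
t_n=T_2+s_1+s_n+\sum_{k=2}^{n-1}L(s_k),\qquad n\ge2 .
\end{equation}
Each term on the right contains at most one variable.

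\section{Moment-generating function}

Fix a real $z<\lambda$ and put $p=\lambda-z>0$. Multiply (\ref{surv}) by
$e^{zt}$, integrate first over $t$, and pass to the variables $s_k$. All
integrands are non-negative, so the order of the operations is immaterial. By
(\ref{tn}), the integral over $S_n$ factorizes for $n\ge2$. The variables $s_1$
and $s_n$ each contribute $\lambda/p$, and each of the other $n-2$ variables
contributes
\[
q(z)=\lambda\int_0^\infty e^{-pL(s)}\,ds .
\]
Hence, with the value $+\infty$ allowed,
\begin{equation}\label{series}
\begin{split}
\int_0^\infty e^{zt}\Pr(T>t)\,dt
&=\frac1p\Bigl(1+\sum_{n=1}^\infty\lambda^n
\int_{S_n}e^{-pt_n}\,dt_1\dots dt_n\Bigr)\\
&=\frac1p+\frac{\lambda}{p^2}
+\frac{\lambda^2}{p^3}\,e^{-pT_2}\sum_{n=2}^\infty q(z)^{n-2}.
\end{split}
\end{equation}

To calculate $q(z)$, substitute $u=L(s)$. By (\ref{L}), $L(0)=T_3$ and
$du=(1-e^{-u/\tau})\,ds$. Expanding in powers of $e^{-u/\tau}$, we find
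\begin{equation}\label{q}
\begin{split}
q(z)&=\lambda\int_{T_3}^\infty\frac{e^{-pu}\,du}{1-e^{-u/\tau}}
=re^{-pT_3}\sum_{j=0}^\infty\frac{\beta^j}{j+p\tau}\\
&=r\beta^re^{zT_3}\Phi(\beta,1,r-\tau z).
\end{split}
\end{equation}
The series in (\ref{q}) shows that $q$ is continuous and strictly increasing for
$z<\lambda$, and that it tends to $+\infty$ as $z\to\lambda$. Since $L(s)>s$,
\[
q(0)<\lambda\int_0^\infty e^{-\lambda s}\,ds=1 .
\]
So the equation $q(z)=1$ has exactly one root $z_*$ in $]0;\lambda[$, and
(\ref{series}) is finite precisely for $z<z_*$. At $z=0$ this says that
$\mathbb E[T]<\infty$. In particular, $T$ is finite with probability one.

Finally, take the expectation of $e^{zT}=1+z\int_0^Te^{zt}dt$:
\[
M(z):=\mathbb E[e^{zT}]=1+z\int_0^\infty e^{zt}\Pr(T>t)\,dt .
\]
Insert (\ref{series}) and (\ref{q}), sum the geometric series, and note that
\[
1+\frac zp+\frac{\lambda z}{p^2}=\frac{\lambda^2}{p^2},\qquad
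\frac\lambda p=\frac r{r-\tau z},\qquad e^{-pT_2}=a^re^{zT_2}.
\]
This proves the following result.
\emph{For the LIF neuron of Sec.~\ref{model}, with Poisson input and under
condition (\ref{cond}), the moment-generating function of the ISI duration is}
\begin{equation}\label{main}
M(z)=\frac{\lambda^2}{(\lambda-z)^2}
+a^r\frac{\lambda z}{(\lambda-z)^2}\,\frac{r}{r-\tau z}\,
\frac{e^{zT_2}}{1-r\beta^re^{zT_3}\Phi(\beta,1,r-\tau z)}
\end{equation}
\emph{for all real $z<z_*$, where $z_*>0$. For $z\ge z_*$ it is infinite.}
(For $z\ge\lambda$ the last claim follows because $M$ is increasing.)

Equation (\ref{main}) is the formula of \cite{VS2021}, stated there for some
neighbourhood of zero. Two distributions whose moment-generating functions are
finite and equal near zero coincide \cite{Curtiss1942}. Thus (\ref{main})
determines the ISI distribution.\footnote{In \cite{VS2021} $M(z)$ is written as
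$\int e^{zt}P(t)\,dt$, where $P$ is the ISI density. This density exists because
$T$ almost surely equals one of the countably many Poisson arrival times, each of
which has a density.}

Since $M$ is finite near zero, all the moments $\mu_n=\mathbb E[T^n]$ are finite
and equal $M^{(n)}(0)$. As in \cite{VS2021}, they are found by expanding
(\ref{main}). With $z=\lambda x$ it reads
\begin{gather*}
M(\lambda x)=\frac1{(1-x)^2}
+a^r\,\frac{x}{(1-x)^3}\;e^{\lambda(T_2-T_3)x}\,\frac1{G(x)},\\
G(x)=e^{-\lambda T_3x}-r\beta^r\Phi(\beta,1,r-rx).
\end{gather*}
Termwise differentiation of the series for $\Phi$ gives
\[
g_m:=G^{(m)}(0)=(-\lambda T_3)^m-m!\,r^{m+1}\beta^r\Phi(\beta,m+1,r),
\]
and $g_0=1-q(0)>0$. By Fa\`a di Bruno's formula, the coefficient of $x^k$ in
$1/G(x)$ is
\[
c_k=\frac1{g_0}\Bigl(\delta_{k,0}+\frac1{k!}\sum_{l=1}^k
\frac{(-1)^l\,l!}{g_0^{\,l}}\,B_{k,l}(g_1,\dots,g_{k-l+1})\Bigr),
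\]
where $B_{k,l}$ are the incomplete exponential Bell polynomials. The
coefficients of $x^j$ in $1/(1-x)^2$ and in $x/(1-x)^3$ are $j+1$ and
$j(j+1)/2$. Multiplying the series, we get for every $n\ge1$
\begin{multline}\label{mn}
\mu_n=\frac{(n+1)!}{\lambda^n}+\frac{n!\,a^r}{2\lambda^n}
\sum_{m=0}^{n-1}\frac{(\lambda(T_2-T_3))^m}{m!}\times\\
\times\sum_{k=0}^{n-1-m}(n-m-k)(n-m-k+1)\,c_k ,
\end{multline}
which is the general moment formula of \cite{VS2021}. In particular,
\begin{gather*}
\mu_1=\frac2\lambda+\frac{a^r}{\lambda g_0},\qquad
g_0=1-r\beta^r\Phi(\beta,1,r),\\
\mu_2=\frac6{\lambda^2}+\frac{2a^r}{\lambda^2g_0}
\Bigl(3+\lambda T_2+\frac{r\beta^r}{g_0}
\bigl(\lambda T_3\Phi(\beta,1,r)+r\Phi(\beta,2,r)\bigr)\Bigr).
\end{gather*}

\section{Analytical verification}

This section is not needed for the proof. Formula (\ref{mn}) with $n=2,3$ was
compared with Monte Carlo simulation in \cite{VS2021}, and we have made no new
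simulations. The representation (\ref{tn}) itself can be tested against an
integral calculated earlier in the original variables.

Let $P_3^-(t)\lambda\,dt$ be the probability that the first three impulses form
a silent sequence with $t_3\in[t;t+dt[$. By (\ref{tn}), $t_3=T_2+s_1+s_3+u$ with
$u=L(s_2)$. For given $t_3=t$ and $u$, the variable $s_1$ ranges over an
interval of length $t-T_2-u$. So, for $y=t-T_2-T_3\ge0$,
\begin{align*}
P_3^-(t)&=\lambda^2e^{-\lambda t}\int_{T_3}^{t-T_2}
\frac{t-T_2-u}{1-e^{-u/\tau}}\,du\\
&=\lambda^2e^{-\lambda t}\Bigl(\frac{y^2}2+(T_3-T_2)y
+\tau^2\bigl(\operatorname{Li}_2(\beta e^{-y/\tau})
-\operatorname{Li}_2(\beta)\bigr)\Bigr).
\end{align*}
Here $\operatorname{Li}_2(x)=\sum_{j\ge1}x^j/j^2$. We have again expanded in
powers of $e^{-u/\tau}$, and used $-\tau\ln(1-\beta)=T_3-T_2$. The result
coincides with \cite[Eq.~(28)]{Vidybida2014}.

\section{Conclusions}

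For the LIF neuron with threshold 2 under Poisson stimulation, the
moment-generating function (\ref{main}) of Vidybida and Shchur has been derived
directly from the definition of the model, together with its exact real domain
of finiteness and the moments (\ref{mn}). The derivation also explains the form
of the answer. The denominator in (\ref{main}) comes from summing over the number
of returns of the potential to the level $\mathbb V_0-h$, and the Lerch
transcendent comes from the weight (\ref{q}) of one return. The restriction to
threshold 2 ensures that every impulse lifts the potential above this level.
For $\mathbb V_0>2h$ this fails, and the argument does not cover that case.

\end{document}
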